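\documentclass[aps,prl,preprint]{revtex4}

\usepackage{amsfonts, amssymb, amsmath}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimality of replica gas estimation from a single covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Minh found a weighting function for Adib's replica gas identity that minimizes the asymptotic variance with two replicas and nearly minimizes it with more. Here, both results are deduced from a one-line covariance identity, without expanding the variance as a functional of the weight or solving a variational problem. With several replicas, the argument covers weights of either sign and improves Minh's bound by a factor of four. A solvable example shows that the new constant is the best possible.
\end{abstract}

\maketitle

Many Monte Carlo estimators contain a function that may be chosen freely. The usual way to choose it is to write the variance as a functional and then minimize. Bennett \cite{Bennett1976} did this for ratios of partition functions, using a Lagrange multiplier. Meng and Wong \cite{Meng1996} minimized the same functional with the Cauchy--Schwarz inequality. Theirs is the simplest earlier proof known to us, and it remains in use \cite{He2025}. Likelihood theory gives a more general but longer route \cite{Shirts2003,Kong2003,Tan2004}.

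Minh \cite{Minh2010} applied Bennett's procedure to Adib's replica gas identity \cite{Adib2010}, which yields absolute integrals. With two replicas, he obtained the optimal weight. With more, he followed Veach and Guibas \cite{Veach1995}: he split the variance into two terms, minimized the first, and bounded the second.

The proof below needs neither the functional nor its splitting. We observe that the identity itself fixes the covariance between the error and any sum over the pooled data. For Minh's weight the error \emph{is} such a sum, and optimality follows. Two ideas are borrowed. Certifying a minimal variance by a covariance goes back at least to Lehmann and Scheff\'e \cite{Lehmann1950}, and it is well known that Bennett's estimator needs only the pooled data and the sample sizes \cite{Kong2003,Shirts2017}.

We wish to estimate $\zeta = \ln Z$, where
\begin{equation}
Z = \int_\Omega dx \, \pi(x) < \infty,
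\end{equation}
and $\pi$ is positive on $\Omega$ and zero elsewhere. Sums may replace integrals throughout.

Let us begin with two replicas. The second has unnormalized density $\tilde\pi$ and integral $\tilde Z$. Let $T \equiv T(x'|x)$ be a normalized transition function that lands in $\Omega$ with positive probability, and write $\rho \equiv \pi(x') e^{-\zeta}$. The data are independent pairs $y = (x,x')$, with $x$ always drawn from $\tilde\pi/\tilde Z$. In $N_T$ of them, the $T$-pairs, $x'$ is drawn from $T$. In the other $N_\pi$, the $\pi$-pairs, it is drawn from $\rho$. We denote the two expectations by $\langle \cdot \rangle_T$ and $\langle \cdot \rangle_\pi$, and ignore points with $\rho = T = 0$, which are never drawn. For a real weight $\alpha(y)$, the replica gas identity reads
\begin{equation}
\label{eq:Identity}
\langle \alpha \rho \rangle_T = \langle \alpha T \rangle_\pi \equiv \mu .
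\end{equation}
It holds because both sides are the integral of $\alpha \rho T \tilde\pi(x)/\tilde Z$. We allow every weight for which $\langle \alpha^2\rho^2 \rangle_T$ and $\langle \alpha^2 T^2 \rangle_\pi$ are finite; for other weights the variance below is infinite.

Let $A$ be the mean of $\alpha\rho$ over the $T$-pairs, $B$ the mean of $\alpha T$ over the $\pi$-pairs, and $D = A - B$. If $\mu \neq 0$, the estimate of $Z$ is the ratio of the sample means of $\alpha\,\pi(x')$ and $\alpha T$, so its logarithm has error $\ln (A/B)$. As the total number $N$ of pairs grows with fixed proportions, this error is $D/\mu + O_p(1/N)$, where $O_p$ denotes order in probability. By the central limit theorem it is asymptotically Gaussian, with variance
\begin{equation}
\label{eq:Variance}
\sigma^2[\alpha] = \Var D / \mu^2 .
\end{equation}
The first part of Minh's theorem states that \emph{this variance is minimized by}
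\begin{equation}
\label{eq:Weight}
\alpha^* = \left( \frac{\rho}{N_T} + \frac{T}{N_\pi} \right)^{-1}.
\end{equation}

To prove it, take any bounded function $f$ and let $S = \sum_y f(y)$ be its sum over the pairs of both kinds. Distinct pairs are independent, so
\begin{align}
\Cov(D,S) &= \langle \alpha \rho f \rangle_T - \mu \langle f \rangle_T - \langle \alpha T f \rangle_\pi + \mu \langle f \rangle_\pi \nonumber \\
&= \mu \left( \langle f \rangle_\pi - \langle f \rangle_T \right).
\label{eq:Pooled}
\end{align}
The first and third terms cancel by Eq.~\ref{eq:Identity} with the weight $\alpha f$.

Now choose $f = \alpha^* \rho / N_T$, and mark quantities belonging to $\alpha^*$ with a star. Equation~\ref{eq:Weight} says precisely that $\alpha^* T/N_\pi = 1 - f$. Hence $0 \le f \le 1$, each $T$-pair contributes $f$ to $D^*$, and each $\pi$-pair contributes $f - 1$. In other words, $D^* = S - N_\pi$. Since $\mu^* = N_T \langle f \rangle_T = N_\pi \langle 1-f \rangle_\pi > 0$, Eq.~\ref{eq:Pooled} becomes
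\begin{equation}
\label{eq:Covariance}
\Cov(D,D^*) = \epsilon \mu, \qquad \epsilon \equiv 1 - c\mu^*, \qquad c \equiv \frac{1}{N_T} + \frac{1}{N_\pi}.
\end{equation}
The case $\alpha = \alpha^*$ gives $\Var D^* = \epsilon \mu^*$, so $\epsilon \ge 0$. For every weight, including those with $\mu = 0$, it follows that
\begin{equation}
\label{eq:Square}
0 \le \Var\left( D - \frac{\mu}{\mu^*} D^* \right) = \Var D - \frac{\epsilon \mu^2}{\mu^*}.
\end{equation}
When $\mu \ne 0$, this says that $\sigma^2[\alpha] \ge \epsilon/\mu^* = \sigma^2[\alpha^*]$, which proves the first part.

Next, take $K$ replicas, with target $\pi = \pi_t$. Each replica $k \neq t$ plays the role of $\tilde\pi$, with its own transition function $T_k$, weight $\alpha_k$, and sample sizes $N_{T_k}$ and $N_{\pi_k}$. As in the variance formula of Ref.~\cite{Minh2010}, all pairs are independent. We attach an index $k$ to the quantities above, and let $A$, $B$, $D$, and $\mu$ now stand for their sums over $k \neq t$. Minh's estimator adds the numerators and the denominators separately, so its logarithmic error is again $\ln(A/B)$ and Eq.~\ref{eq:Variance} still applies. The second part of his theorem states that no weights improve on the $\alpha_k^*$ by more than $\max_k c_k$. We shall show that \emph{for all weights with $\mu \ne 0$,}
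\begin{equation}
\label{eq:Gap}
\sigma^2[\alpha^*] - \sigma^2[\alpha] \le \frac14 \max_{k \neq t} \left( \frac{1}{N_{T_k}} + \frac{1}{N_{\pi_k}} \right).
\end{equation}

Let $j$ be a replica with the smallest $\epsilon_k$. Adding the two-replica results gives
\begin{align}
\Var D &\ge \epsilon_j \sum_{k \neq t} \frac{\mu_k^2}{\mu_k^*} \ge \epsilon_j \frac{\mu^2}{\mu^*}, \label{eq:Lower} \\
\Var D^* &= \sum_{k \neq t} (1 - c_k \mu_k^*) \mu_k^* \le \mu^* - c_j (\mu_j^*)^2 . \label{eq:Upper}
\end{align}
The second inequality in Eq.~\ref{eq:Lower} comes from expanding $\sum_{k \ne t} \mu_k^* (\mu_k/\mu_k^* - \mu/\mu^*)^2 \ge 0$. With $w = \mu_j^*/\mu^*$, the two lines say that
\begin{equation}
\sigma^2[\alpha] \ge \frac{1}{\mu^*} - c_j w, \qquad \sigma^2[\alpha^*] \le \frac{1}{\mu^*} - c_j w^2 .
\end{equation}
The gap is therefore at most $c_j w(1-w) \le c_j/4$. This proves Eq.~\ref{eq:Gap} and completes the proof of the theorem.

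No sign condition was needed. By contrast, the bound in Ref.~\cite{Minh2010} uses $\sum_k \mu_k^2 \le (\sum_k \mu_k)^2$, which can fail when the $\mu_k$ differ in sign. The distinction matters in multiple importance sampling, where negative weights can violate the Veach--Guibas bound \cite{Kondapaneni2019}. Equation~\ref{eq:Gap} shows that Minh's bound survives them.

In practice, the unknown $\zeta$ in $\alpha_k^*$ is determined self-consistently. For completeness, we verify that this leaves the asymptotic variance unchanged, a point taken for granted in Ref.~\cite{Minh2010}. We use Huber's argument for monotone equations \cite{Huber1964}, which Micaletto \cite{Micaletto2026} has applied to Bennett's estimator. Minh's implicit equation is $F(\bar\zeta) = 0$, where
\begin{equation}
\label{eq:Implicit}
F(z) = \sum_{k \neq t} \Big[ \sum_{y} f_k(y;z) - N_{\pi_k} \Big], \qquad
f_k(y;z) = \frac{N_{\pi_k} \pi(x')}{N_{\pi_k} \pi(x') + N_{T_k} T_k(x'|x) \, e^{z}},
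\end{equation}
and the inner sum runs over all pairs of replica $k$. With probability tending to one, there is a pair of each kind with $\rho T_k > 0$. Then $F$ decreases strictly from a positive limit to a negative one, and has a unique zero. We have $F(\zeta) = D^*$, $\partial_z f_k = -f_k(1-f_k)$, and $|F''| \le N$. Suppressing the index, each replica contributes
\begin{equation}
N_T \langle f(1-f) \rangle_T + N_\pi \langle f(1-f) \rangle_\pi
= \langle \alpha^* \rho \, (1-f) \rangle_T + \langle \alpha^* T f \rangle_\pi = \mu^*
\end{equation}
to the mean of $-F'(\zeta)$, again by Eq.~\ref{eq:Identity}. As a sum of $N$ independent bounded terms, $-F'(\zeta)$ thus equals $\mu^* + O_p(\sqrt N)$, where $\mu^*/N$ is a positive constant. For fixed $u$, Taylor's theorem gives
\begin{equation}
F(\zeta + u/\sqrt N) = D^* - u \mu^*/\sqrt N + O_p(1).
\end{equation}
The left side is nonpositive exactly when $\sqrt N (\bar\zeta - \zeta) \le u$. Hence $\sqrt N(\bar\zeta - \zeta)$ has the same limiting law as $\sqrt N D^*/\mu^*$, and $\bar\zeta$ has asymptotic variance $\sigma^2[\alpha^*]$.

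For two replicas this variance is $1/\mu^* - c$, and the same estimates show that $-F'(\bar\zeta)/\mu^* \to 1$ in probability. We thereby recover the familiar error estimate \cite{Shirts2003,Minh2010},
\begin{equation}
\left[ \sum_y \frac{1}{2 + 2\cosh\left( \bar\zeta + \ln \frac{N_T T(x'|x)}{N_\pi \pi(x')} \right)} \right]^{-1} - \frac{1}{N_T} - \frac{1}{N_\pi}.
\end{equation}

A three-replica example shows that the constant in Eq.~\ref{eq:Gap} cannot be lowered. Let every integrand equal one on $\Omega = [0,1]$, take $t = 3$, and fix an integer $r \ge 2$. Let $T_1$ be uniform on $[0,1]$, with $N_{T_1} = N_{\pi_1} = n$. Let $T_2$ be uniform on $[0, 1/(2r-1)]$, with $N_{T_2} = N_{\pi_2} = rn$. On the $T$-pairs, $f_1 = 1/2$ and $f_2 = 1/(2r)$. Thus $\mu_1^* = \mu_2^* = n/2$, $\epsilon_1 = 0$, and $\epsilon_2 = 1 - 1/r$, giving
\begin{equation}
\sigma^2[\alpha^*] = \frac{1 - 1/r}{2n} = \frac14 \left( 1 - \frac1r \right) \max_{k} c_k .
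\end{equation}
The weights $\alpha_1 = 1$ and $\alpha_2 = 0$ return $Z$ without error. For these weights, the ratio of the two sides of Eq.~\ref{eq:Gap} tends to one as $r \to \infty$.

The covariance identity also shows how to close the gap. If some $\epsilon_k$ vanishes, that replica alone gives zero variance. Otherwise, let $D^\dagger$ and $\mu^\dagger = \sum_{k \ne t} \mu_k^*/\epsilon_k$ belong to the weights $\alpha_k^*/\epsilon_k$. Summing Eq.~\ref{eq:Covariance} gives $\Cov(D,D^\dagger) = \mu$ for every $\alpha$. As in Eq.~\ref{eq:Square}, these weights are then exactly optimal, with variance $1/\mu^\dagger$. To first order, they combine the two-replica estimates by ordinary inverse-variance weighting.

Like the original theorem, these results concern large samples of independent pairs. They do not account for correlations along a Markov chain or for the reuse of a configuration in several pairs. Within that setting, Minh's weight can be found and justified by one requirement: up to an additive constant, each pair should contribute the same amount to the error, whichever ensemble produced it.

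\section{Acknowledgments}

The estimator and the theorem reproved here are due to Minh \cite{Minh2010}, building on Bennett \cite{Bennett1976} and Adib \cite{Adib2010}. The case $\alpha = \alpha^*$ of Eq.~\ref{eq:Covariance} is the classical variance formula \cite{Bennett1976,Meng1996}; Lemmas 3 and 12 of Ref.~\cite{Micaletto2026} state it in a form close to ours.

\end{document}
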